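# Pathwidth Determines the Cost of Planning with Factored Values in Multiagent POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-based planners for multiagent POMDPs scale to large teams by assuming that the value function, though not the model, factors over a coordination graph. We determine what this assumption is worth. Consider $n$ agents, a fixed horizon $H$, and any class of bounded-degree graphs closed under topological minors. The optimal exponent of $n$ in the number of simulated episodes is $2$ if the class has bounded pathwidth, and $H+1$ otherwise. Thus planning along a chain of overlapping factors has the same exponent as a one-shot decision, while planning on a binary tree has the worst exponent possible. Approximate factorizations show a corresponding split. Under a standard cryptographic assumption, no polynomial-time planner obtains the saving on chains.

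## 1 Introduction

The numbers of joint actions and observations in a multiagent POMDP (MPOMDP) are exponential in the number $n$ of agents. Amato and Oliehoek (2015) proposed to avoid this cost through structure in the value function alone. Their planner, FV-POMCP, treats the model as a black box, sees only the team reward, and keeps statistics for small overlapping groups of agents. Their analysis treats one-shot decisions and leaves open how many simulations the sequential problem requires.

The usual measure of a coordination graph is its induced width, or treewidth, which controls the cost of maximizing a known factored function. Results on linear function approximation ignore the graph altogether. At horizon $H$ they give roughly $n^{H+1}$ simulations (Weisz, Amortila and Szepesvári 2021).

We show that the deciding parameter is *pathwidth*. For bounded degree and bounded pathwidth, $n^{2+o(1)}$ episodes suffice at every fixed horizon, and $\Omega(n^2)$ are needed already at horizon one. This case includes the chain that Amato and Oliehoek use for fire fighting. On trees of degree three, which have the same induced width as a chain, the exponent is $H+1$. For bounded-degree classes closed under topological minors, no other exponent occurs.

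The upper bound rests on a new inequality for max-plus matrix products. The lower bound uses a tree of agents, each with constantly many actions, whose optimal value computes an inner product. The upper bound counts simulations and does not bound running time. We show that this restriction is necessary if pseudorandom functions of logarithmic depth exist.

## 2 Background

### 2.1 Multiagent POMDPs

Each of $n$ agents has actions $\{0,\dots,q-1\}$ and at most $q$ observations. Observations are shared, so a policy maps the joint action-observation history $h_t$ to a joint action $a_t$, for $t=1,\dots,H$. The hidden state space and the dynamics are arbitrary. Rewards are nonnegative, and the return $R$ of an episode is at most $1$. We write $V^*$ for the optimal value and $Q_t^*(h,a)$ for the optimal action values.

A *planner* runs episodes from the initial belief. It chooses joint actions and sees joint observations and team rewards. It then returns a policy $\pi$, and its *loss* is $\mathbb E[V^*-V^\pi]$.

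### 2.2 Coordination Graphs

Let $G$ be a known graph on the agents. An MPOMDP is *$G$-factored with error $\xi$* if there are functions

$$Q_t(h,a)=\sum_{e\text{ a clique of }G}Q_{t,e}(h_e,a_e),$$

with values in $[0,1]$ for all $(h,a)$, such that $|Q_t-Q_t^*|\le \xi$ on reachable histories. Here $h_e$ and $a_e$ are the histories and actions of the agents in $e$. We omit the error when it is zero. This is the representation behind the factored-trees variant of FV-POMCP. The tables $Q_{t,e}$ are unknown, and nothing is assumed about the values of other policies.

Let $N(G,q,H,\varepsilon)$ be the least number of episodes with which some planner has loss at most $\varepsilon$ on every $G$-factored MPOMDP.

A *path decomposition* of $G$ is a sequence of sets of agents, called bags. Every edge must lie in a bag, and the bags containing any given agent must form a nonempty interval. Every clique then lies in a bag. The *pathwidth* is the least possible maximum bag size, minus one. A *topological minor* of $G$ is a graph with a subdivision that is a subgraph of $G$.

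Throughout, $C$ denotes constants that may depend on $H$, $q$, the degree, the pathwidth where it is bounded, and a slack parameter $\eta$. We take $n\ge2$ and $\varepsilon\le1/2$. We put $\Lambda=\log(n/\varepsilon)$ and $\tau=(\varepsilon/n)^{2H+2}/C$, with $C$ sufficiently large.

## 3 Exploiting Path Structure

### 3.1 The Bottleneck

The difference between a typical joint action and the best one can be $\sqrt n$ times the spread among typical joint actions. Fitting a factored function and maximizing it can therefore magnify an error by $\sqrt n$ at each stage. Without overlap, the maximum is again a sum of local terms, and this can be used to stop the compounding. With overlap, the maximum can depend nonlinearly on the histories of all agents. We next define a quantity that measures this effect.

### 3.2 Local Coefficients

For a nonempty clique $S$ and $c\in\{1,\dots,q-1\}^S$, consider

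$$\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,Q_t(h,c_{S'}),\tag{1}$$

where $c_{S'}$ equals $c$ on $S'$ and $0$ elsewhere. Only factors containing $S$ contribute. Hence (1) depends only on the histories of $S$ and its neighbors.

Index these numbers as $\theta_j$, where $j$ specifies $t$, $S$, $c$ and those local histories. For bounded degree there are at most $Cn$ indices, and $|\theta_j|\le C$. Call $j$ *active* at $h$ if its stage and local histories agree with $h$. Möbius inversion gives

$$A(h,a):=\sum_{j\text{ active at }h,\ a_S=c}\theta_j\;=\;Q_t(h,a)-Q_t(h,0).$$

Put $U(h)=\max_aA(h,a)$. The formulas for $A$ and $U$ make sense for any coefficient vector.

### 3.3 Amplification

Let $\nu$ be a probability measure on a finite set. The *Gaussian width* of a finite family $f=(f(x))_{x\in X}$ in $L_2(\nu)$ is

$$w(f)=\mathbb E\max_x\langle f(x),g\rangle,$$

where $g$ is a standard Gaussian vector in $L_2(\nu)$.

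When $\nu$ is a distribution over coefficient vectors, each $U(h)$ is a random variable. Let $\sigma(h)$ be the sum of the standard deviations of the coefficients active at $h$. Since $U(h)$ is $1$-Lipschitz in their $\ell_1$ norm, comparison with an independent copy gives $\operatorname{sd}U(h)\le\sigma(h)$.

The *amplification* of $G$ is the least $\kappa\ge\sqrt\Lambda$ such that

$$w\big(U(h)-\mathbb E_\nu U(h):\ \sigma(h)\le r\big)\le\kappa r\tag{2}$$

for every stage, every $r\ge\tau$, and every $\nu$ supported on coefficients bounded by $C$. Empty families have width zero. There are $e^{O(n)}$ histories, so always $\kappa\le C\sqrt{n\Lambda}$.

## 4 Planning with Perturbed Coefficients

We describe the planner for a finitely supported prior over MPOMDPs. The minimax theorem will remove the prior.

Let $\Theta=(v,\theta)$ consist of $V^*$ and the coefficients, rounded to multiples of $\tau$. Before each episode, the planner computes the posterior $\nu$ of $\Theta$. For each stage it then picks one of three rules, uniformly and independently:

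- **Greedy:** maximize $A(h,\cdot)$ using the posterior mean of $\theta$.
- **Perturbed:** draw $\tilde\theta\sim\mathcal N(0,\operatorname{Cov}_\nu\theta)$ and maximize $A(h,\cdot)$ using $\tilde\theta$.
- **Idle:** take the joint action $0$.

It records the trajectory and one random bit with mean $R$. After $T$ episodes, it returns the all-greedy policy of a uniformly chosen episode.

The perturbed rule correlates the action with the remaining uncertainty at one stage. The Bellman equation passes this correlation to later stages, where (2) bounds it.

## 5 Theoretical Analysis

For a class $\mathcal G$ containing arbitrarily large graphs, and any fixed $0<\varepsilon\le 1/(20H)$, define

$$\chi(\mathcal G,H)=\sup_q\ \limsup_{G\in\mathcal G,\ |G|\to\infty}\frac{\log N(G,q,H,\varepsilon)}{\log |G|}.$$

**Theorem 1.** *If $\mathcal G$ has bounded degree and is closed under topological minors, then*

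$$\chi(\mathcal G,H)=\begin{cases}2&\text{if }\mathcal G\text{ has bounded pathwidth},\\ H+1&\text{otherwise.}\end{cases}$$

This follows from the next two theorems, which also cover approximate factorization. Their proofs are in the appendices.

**Theorem 2.** *Let $\eta>0$ and $\xi\ge0$, and let $G$ have bounded degree and bounded pathwidth. Some planner uses $Cn^{2+\eta}\Lambda^C/\varepsilon^2$ episodes and has loss at most*

$$\varepsilon+Cn^{1/2+\eta}\Lambda^C\xi$$

*on every MPOMDP that is $G$-factored with error $\xi$. Without the pathwidth bound, the same holds with $n^{H+1}$ and $n^{H/2}$ in place of $n^{2+\eta}$ and $n^{1/2+\eta}$.*

**Theorem 3.** *Every graph satisfies $N(G,2,H,1/20)=\Omega(n^2)$. For each $H\ge2$ and $\eta>0$ there is a $q$ such that, for all large $n$, some tree $G$ of maximum degree three on $n$ agents satisfies*

$$N\big(G,q,H,\tfrac1{20H}\big)\ge n^{H+1-\eta}.$$

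*This holds even if the planner may restart the simulator at any reachable history. If factorization error $n^{-H/2+\eta}$ is allowed on these trees, no polynomial number of episodes achieves this loss.*

*Proof of Theorem 1.* Bounded pathwidth gives $\chi=2$ by Theorem 2 and the first part of Theorem 3. If the pathwidth is unbounded, every tree is a minor of a member of $\mathcal G$ (Robertson and Seymour 1983). A minor of maximum degree three is a topological minor, so $\mathcal G$ contains the trees of Theorem 3. The last part of Theorem 2 gives the matching upper bound. ∎

Along a path decomposition, variable elimination is a product of matrices under the operation

$$(Y\otimes Y')(u,v)=\max_z\,[Y(u,z)+Y'(z,v)].$$

The main step toward Theorem 2 is that such products are almost subadditive in Gaussian width.

**Theorem 4.** *Let $Y_1(x),\dots,Y_b(x)$, for $x$ in a finite set $X$, be random $K\times K$ matrices on a finite probability space, with entries in $[-B,B]$. Suppose each entry of $Y_j$, as a family indexed by $x$, has width at most $w_j$. Let $0<\tau_0\le\min(B,w_1,\dots,w_b)$ and $L=\log\big(8bB\log(8|X|)/\tau_0\big)$. Then each entry of $Y_1\otimes\dots\otimes Y_b$ has width at most*

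$$C_K\,L^{13(K-1)}\sum_jw_j .$$

No independence is assumed. Theorem 4 yields $\kappa\le Cn^\eta\Lambda^C$ for bounded pathwidth.

Finally, we turn to running time. Assume there is a pseudorandom function, secure against polynomial-size circuits, with efficiently sampled keys and with evaluation in $\mathsf{NC}^1$ as a function of key and input. The decisional Diffie–Hellman assumption gives such functions, with preprocessed keys (Naor and Reingold 2004). Call a planner *polynomial-time* if both it and its returned policy run in time polynomial in $n$.

**Theorem 5.** *Under this assumption, for each $H\ge2$ and $\eta>0$ there is a $q$ with the following property. Any polynomial-time planner with loss at most $1/(20H)$ on all path-factored MPOMDPs needs $n^{H+1-\eta}$ episodes for large $n$.*

## 6 Related Work

Coordination graphs go back to Guestrin, Koller and Parr (2001), who assume a factored model. Amin, Kearns and Syed (2011) treat one-shot decisions with global rewards. Sequential guarantees have required further structure: local transition marginals and few actions (Deng, Devic and Juba 2022), or realizability of every policy's action values (Tkachuk et al. 2023). Du et al. (2021) obtain polynomial sample complexity when both $Q^*$ and $V^*$ are linear. This covers disjoint factors, but not a chain of overlapping ones.

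The closest bounds are those of Weisz, Amortila and Szepesvári (2021) for $Q^*$ linear in $d$ features. At fixed horizon they prove an upper bound of $\tilde O(d^{H+1})$ with a generative model, and a lower bound of roughly $d^{H/2}$ for specially designed features. Here $d=\Theta(n)$. Theorem 2 removes $H$ from the exponent for bounded pathwidth. Theorem 3 doubles the exponent of their lower bound using only the features of a tree. We borrow their idea of a signal that shrinks from stage to stage. Kane et al. (2022) prove a computational-statistical gap at growing horizon. Golowich, Moitra and Rohatgi (2024) obtain hardness from encrypted observations, as we do in Theorem 5.

Our planner draws on randomized value functions (Osband, Van Roy and Wen 2016), the information argument of Russo and Van Roy (2016), and its minimax use by Lattimore and Szepesvári (2019). The induction in Theorem 4 is inspired by width reduction for branching programs (Newman 2002).

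The tree construction adapts the inner-product protocol of Aaronson and Wigderson (2009), sum-checking with tensor codes (Meir 2013), and the digit recovery of phase estimation (Kitaev 1995). Bitan et al. (2025) study approximate sum-check. Our setting additionally requires every claim to have constant length. Hiding bits by parity sharing is standard (Chari et al. 1999).

## 7 Conclusions

A factored value function alone can make sequential planning almost as cheap in simulations, as a function of team size, as a one-shot decision. Among the classes considered, this happens exactly when the pathwidth is bounded.

The results concern growth in $n$. The constants in the upper bound grow rapidly with $H$ and $q$, and the value of $q$ in the lower bounds depends on $H$ and $\eta$. We leave open the exponent on trees with a small fixed alphabet, and the classification for unbounded degree.

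## Appendix A: Analysis of the Planner

Fix an episode and condition on the past. Let $g$ be a standard Gaussian vector in the span of the centered coefficients in $L_2(\nu)$. Then $\langle1,g\rangle=0$ and $\mathbb E\|g\|^2\le Cn$. The numbers $\tilde\theta_j=\langle\theta_j,g\rangle$ have the law used by the perturbed rule.

**Lemma 1.** *For each fixed $h$, $\ \mathbb E\max_a\langle A(h,a),g\rangle\ge\sigma(h)/C$.*

*Proof.* Write $f(a)=\langle A(h,a),g\rangle$. Color the active indices with $C$ colors so that indices of equal color have disjoint, nonadjacent cliques. By (1), each index $j$ has a subset $S'\subseteq S$ with $|f(c_{S'})|\ge2^{-|S|}|\tilde\theta_j|$.

Within a color, these partial actions can be combined, and their values add. Combining the positive ones, and separately the negative ones, gives $\max f-\min f\ge\sum_j|\tilde\theta_j|/C$. Take expectations and use the symmetry of $g$. ∎

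**Lemma 2.** *If $h$ is a random history at a given stage, with any dependence on $g$, then*

$$\mathbb E\langle U(h),g\rangle\le C\kappa\,(\mathbb E\sigma(h)+\tau).$$

*Proof.* For the $O(\Lambda)$ values $r=2^i\tau\le Cn$, let $M_r=\max_{\sigma(h')\le r}\langle U(h'),g\rangle/r$, omitting empty maxima. Projecting a Gaussian vector cannot increase an expected maximum, so $\mathbb EM_r\le\kappa$. Each $M_r$ is $1$-Lipschitz in $g$.

Since $\kappa\ge\sqrt\Lambda$, Gaussian concentration shows that $M=\max_rM_r$ satisfies $\mathbb E(M-C\kappa)_+\le\tau/n$. Now use $\langle U(h),g\rangle\le2(\sigma(h)+\tau)M_+$ and $\sigma(h)\le Cn$. ∎

*Proof of Theorem 2.* For each possible value of $\Theta$, define a function of the recorded episode by

$$Z_\Theta=R+\sum_t\big(U(h_t)-A(h_t,a_t)\big)-v,$$

where $R$ now denotes the recorded bit. It is bounded by $C$ on all trajectories. In any instance with parameter $\Theta$, telescoping the Bellman equation gives $|\mathbb E^\pi Z_\Theta|\le C(n\tau+\xi)$ for every policy $\pi$.

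Let $\bar P^\pi$ be the posterior predictive law of the episode, and $P^\pi_\Theta$ its law given $\Theta$. Put $e_\pi(\Theta)=\mathbb E_{\bar P^\pi}Z_\Theta$. Pinsker's inequality gives

$$\|e_\pi\|_{L_2(\nu)}\le C(n\tau+\xi)+C\sqrt{\mathbb E_\nu\,\mathrm{KL}(P_\Theta^\pi\,\|\,\bar P^\pi)}.\tag{3}$$

Let $\iota$ be the mutual information between $\Theta$ and this episode, given the planner's draws. Each pattern of rules has probability $3^{-H}$. So for each pattern, the divergence in (3) averages to at most $3^H\iota$ over the Gaussian draws. Set

$$\zeta=\sqrt n\,(n\tau+\xi+\sqrt\iota).$$

Let $B_t$ be the largest predictive expectation of $\sigma(h_t)$ over all patterns. Take a pattern attaining it. Change it to use the perturbed rule at stage $t$, with vector $g$, and the idle rule afterwards. This leaves the law of $h_t$ unchanged.

Now expand $\mathbb E\langle e_\pi,g\rangle$. The reward term is constant in $\Theta$ and vanishes. The term $v$, the terms before stage $t$, and $U(h_t)$ are independent of $g$ and vanish on average. After stage $t$ we have $A(h_u,0)=0$. Hence

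$$\mathbb E\max_a\langle A(h_t,a),g\rangle=\sum_{u>t}\mathbb E\langle U(h_u),g\rangle-\mathbb E\langle e_\pi,g\rangle .$$

By (3) and Cauchy–Schwarz, the last term has absolute value at most $C\zeta$. Lemmas 1 and 2 give $B_t\le C\kappa\sum_{u>t}(B_u+\tau)+C\zeta$. Therefore $B_t\le C\kappa^{H-t}\zeta$.

For the greedy action $a$ we have $U(h)-A(h,a)\le\sum_{j\text{ active}}|\theta_j-\mathbb E_\nu\theta_j|$, and the right side has mean at most $\sigma(h)$. Averaging $e_\pi$ over $\nu$ for the all-greedy policy thus bounds its posterior loss by $\sum_tB_t+C\zeta$.

By the chain rule, the expected sum of $\iota$ over all episodes is at most the entropy of $\Theta$, which is at most $Cn\Lambda$. The returned policy therefore has Bayesian loss at most

$$C\kappa^{H-1}\sqrt n\,\Big(n\tau+\xi+\sqrt{n\Lambda/T}\Big).\tag{4}$$

There are finitely many deterministic planners that use $T$ trajectories and $T$ reward bits. Bound (4) holds for every finitely supported prior. By the minimax theorem, one mixture of these planners satisfies it on every instance.

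Take $T=C\kappa^{2H-2}n^2\Lambda/\varepsilon^2$. The general bound $\kappa\le C\sqrt{n\Lambda}$ gives the last claim of the theorem. Lemma 4 below, with slack $\eta/(2H)$, gives the first. ∎

## Appendix B: Analysis of Max-Plus Products

We use subadditivity of width and four standard facts (Vershynin 2018, Chapters 5, 7 and 8). Families are indexed by $X$.

- **Union.** A union of $m$ families of width at most $W$, whose members have norm at most $r$, has width at most $W+r\sqrt{2\log m}$.
- **Comparison.** If $\|f(x)-f(x')\|^2\le\sum_i\|f_i(x)-f_i(x')\|^2$ for all $x,x'$, then $w(f)\le\sum_iw(f_i)$.
- **Sudakov.** The set $X$ splits into at most $\exp\big(C(\sum_iw(f_i))^2/s^2\big)$ parts, on each of which $\sum_i\|f_i(x)-f_i(x')\|^2\le s^2$.
- **Dudley.** Suppose $f$ has diameter at most $s_1$, and for every $s\ge s_0$ it splits into at most $e^{W^2/s^2}$ parts of diameter at most $s$. Then $w(f)\le CW\log(2+s_1/s_0)+Cs_0\sqrt{\log|X|}$.

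### B.1 Forgetting or Narrowing

View a sequence $y$ of $\ell$ matrices as a weighted graph with layers $0,\dots,\ell$, each having $K\ge2$ vertices. Let $y_{ik}(u,v)$ be the largest weight of a path from $u$ in layer $i$ to $v$ in layer $k$. A *mask* selects one vertex in each layer.

Call $y$ *$\delta$-close* to $y^0$ if each matrix $y_{ik}-y^0_{ik}$, for $i<k$, is entrywise within $\delta$ of a constant matrix. The next lemma says that either the product nearly forgets its starting vertex, or optimal paths can be confined to narrower graphs.

**Lemma 3.** *For each $y^0$ and $\delta>0$, at least one of the following holds.*

*(a) The matrix $y^0_{0\ell}$ is entrywise within $12\delta$ of a matrix of the form $\phi(u)+\psi(v)$.*

*(b) There are $2K^2$ masks with this property. For every $\delta$-close $y$, every optimal path between given endpoints avoids one of the masks on an initial segment of layers, and one on the remaining layers.*

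*Proof.* Suppose (a) fails, and fix endpoints $\alpha,\beta$. For $0<i<k$ define

$$D_{ik}(u,v)=y^0_{0k}(\alpha,v)-y^0_{0i}(\alpha,u)-y^0_{ik}(u,v)\ge0,$$

and put $D_{ii}(u,u)=0$. These quantities satisfy the triangle inequality, with equality along $y^0$-optimal paths.

Let $P$ be a $y$-optimal path from $\alpha$ to $\beta$. Cut it at layers $i$ and $k$, and apply closeness to the at most three segments. The best $y^0$-path through $P_i$ and $P_k$ is then within $6\delta$ of optimal. In particular,

$$D_{ik}(P_i,P_k)\le6\delta\qquad(0<i\le k\le\ell).\tag{5}$$

Call an interior layer $i$ *full* if $D_{i\ell}(u,\beta)\le6\delta$ for all $u$. Every other layer has a vertex that all such paths $P$ avoid, by (5) or because the endpoints are fixed. If no layer is full, these vertices form the required mask.

Otherwise let $i$ be the first full layer. If $D_{i\ell}\le12\delta$ everywhere, then $y^0_{i\ell}$ is within $12\delta$ of the form in (a), and hence so is $y^0_{0\ell}$. We can therefore choose $u,v$ with $D_{i\ell}(u,v)>12\delta$.

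Let $\mu$ consist of the avoided vertices before layer $i$, followed by a $y^0$-optimal path from $u$ to $\beta$. Let $\mu'$ be a $y^0$-optimal path from $\alpha$ to $v$. Let $j\ge i$ be the first layer where $P$ meets $\mu$. If $P$ met $\mu'$ at a layer $k\ge j$, then

$$D_{i\ell}(u,v)\le D_{ij}(u,P_j)+D_{jk}(P_j,P_k)+D_{k\ell}(P_k,v)\le6\delta+6\delta+0,$$

a contradiction. So two masks suffice for each pair of endpoints. ∎

### B.2 Proof of Theorem 4

We use induction on $K$, writing $\lambda_K$ for the factor multiplying $\sum_jw_j$. Subadditivity gives $\lambda_1=1$. In this proof, constants depend only on $K$.

Split $\{1,\dots,b\}$ recursively into halves, and call the resulting intervals *dyadic*. There are $O(L)$ levels, and every interval is a disjoint union of $O(L)$ dyadic ones. Let $Y_I$ be the product over $I$. Let $\dot Y_I$ be $Y_I$ with its $(1,1)$ entry subtracted from every entry.

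Put $W_I=\sum_{j\in I}w_j$. Let $\rho$ be the least number such that every entry of every dyadic $\dot Y_I$ has width at most $\rho W_I$.

**Reduction to $\rho$.** If $I$ has halves $I'$ and $I''$, then

$$Y_I(1,1)=Y_{I'}(1,1)+Y_{I''}(1,1)+(\dot Y_{I'}\otimes\dot Y_{I''})(1,1).$$

By comparison, the last term has width at most $C\rho W_I$. Summing over dyadic intervals shows that each entry of the full product has width at most $(1+CL\rho)\sum_jw_j$. It remains to prove $\rho\le CL^{12}\lambda_{K-1}$.

**Auxiliary families.** Fix a dyadic $I$ and a reference index $x_0$. Put $\delta_0=\tau_0/(L\log(8|X|))$, and consider the $O(L)$ scales $\delta=2^i\delta_0\le Cb^2B$.

At each sample point, apply Lemma 3 to the matrices of $x_0$ on each dyadic $J\subseteq I$, with tolerance $CL\delta$ for each scale. If (a) holds, call $J$ *forgetful* at that scale and choose its masks arbitrarily. The masks are random, but they do not depend on $x$.

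Deleting a mask and relabeling vertices leaves $(K-1)\times(K-1)$ matrices. By comparison, their entries have widths at most $K^2w_j$. Let $(f_i)$ list the following families:

- the entries of the masked products over all dyadic $J'\subseteq J$, for all $J$, all scales and all masks;
- the entries of the single matrices $Y_j$, for $j\in I$.

The induction hypothesis gives

$$\sum_iw(f_i)\le CL^3\lambda_{K-1}W_I.\tag{6}$$

**A pointwise bound.** Fix $M\ge1$, indices $x,x'$, and a sample point. Define

$$e^2=\sum_{J\subseteq I\text{ dyadic}}\Big(\|\dot Y_J(x)-\dot Y_J(x_0)\|_F^2+\|\dot Y_J(x')-\dot Y_J(x_0)\|_F^2\Big)$$

and $F=\max_i|f_i(x)-f_i(x')|$. We claim that, entrywise,

$$|\dot Y_I(x)-\dot Y_I(x')|\le CL(e/M+\delta_0)+CM^2L^2F.\tag{7}$$

Take the least scale $\delta\ge e/M$. Call a dyadic $J$ *bad* if an entry of either difference in its summand exceeds $\delta$ in absolute value. At most $M^2$ intervals are bad.

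Starting from $I$, repeatedly halve every nonsingleton interval that contains a bad interval. This yields at most $CM^2L$ pieces. On each nonsingleton piece, the matrices of both $x$ and $x'$ are $CL\delta$-close to those of $x_0$.

On a singleton piece, the products for $x$ and $x'$ differ by at most $F$. On a nonsingleton piece that is not forgetful, Lemma 3 splits an optimal path for $x$ into $O(L)$ masked dyadic segments and at most one further edge. Replace each segment by the best masked segment for $x'$ with the same endpoints. This loses at most $CLF$. By symmetry, the two products differ by at most $CLF$.

If no nonsingleton piece is forgetful, adding these errors proves (7). Otherwise, consider the first and last such pieces. Up to a scalar and an error $CL\delta$, their products have the forms $\phi(u)+\psi(v)$ and $\phi'(u)+\psi'(v)$, with the same vectors for $x$ and $x'$. Consequently

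$$Y_I(u,v)=(Y_{\rm left}\otimes\phi)(u)+(\psi'\otimes Y_{\rm right})(v)+\text{scalar}\pm CL\delta,$$

where $Y_{\rm left}$ and $Y_{\rm right}$ are the products before the first piece and after the last. The scalar cancels in $\dot Y_I$. The left and right products contain only pieces already handled. This proves (7).

**Covering.** Let $C'$ be a large constant and $s\ge s_0:=C'L\delta_0$. The entries of all dyadic $\dot Y_J$, $J\subseteq I$, have total width at most $CL\rho W_I$. Apply Sudakov to them at scale $sM/(C'L)$, and choose a reference $x_0$ in each part. Within a part, the first term of (7) has $L_2$ norm at most $s/2$.

Refine each part by applying Sudakov to its own families $(f_i)$, at scale $s/(2CM^2L^2)$. By (6) and (7), each entry of $\dot Y_I$ splits into at most $e^{W^2/s^2}$ parts of diameter at most $s$, where

$$W=C\big(L^2\rho/M+M^2L^5\lambda_{K-1}\big)W_I.$$

Apply Dudley, noting that $s_0\sqrt{\log|X|}\le CW_I$. Maximizing over $I$ gives

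$$\rho\le CL^3\rho/M+CM^2L^6\lambda_{K-1}.$$

The constant does not depend on $M$. Choosing $M=2CL^3$ completes the proof. ∎

### B.3 From Products to Amplification

Definition (2) concerns centered variables, whose means may vary greatly with $h$. We handle the means by working in blocks.

**Lemma 4.** *For bounded degree and pathwidth, and every $\eta>0$, we have $\kappa\le Cn^\eta\Lambda^C$.*

*Proof.* Let $l_0=\lceil1/\eta\rceil$ and $b=\lceil(n+1)^{1/l_0}\rceil$. Take a path decomposition with at most $n$ bags. Using dummy agents, pad it to $b^{l_0}+1$ bags of equal size, the first and last containing only dummies. Assign each clique to one bag containing it.

Index the rows and columns of $Y_j(h)$ by the joint actions of bags $j-1$ and $j$. Each entry is the contribution to $A(h,\cdot)$ of the cliques assigned to bag $j$. Subtract a penalty $Cn$ if the two actions disagree on a shared agent. Then $K\le C$, and $U(h)$ is an entry of the full product.

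For a block $I$, let $\sigma_I(h)$ be the part of $\sigma(h)$ assigned to $I$. Each entry of $Y_I(h)$ has standard deviation at most $\sigma_I(h)$. We show by induction on $l$ that, for aligned blocks of length $b^l$ and $r\ge\tau b^{l-l_0}$, each centered entry has width at most $\kappa_lr$ on $\{h:\sigma_I(h)\le r\}$. A single matrix depends on boundedly many local histories, so we can take $\kappa_0=C$.

For the inductive step, split $I$ into $b$ blocks $I_i$. Group the histories into cells according to two pieces of data:

- the numbers $r_i$ obtained by rounding $\sigma_{I_i}(h)$ up to positive multiples of $r/b$;
- the means of the entries of each $Y_{I_i}(h)$, rounded to multiples of $r/b$.

There are at most $e^{Cb\Lambda}$ cells, and $\sum_ir_i\le2r$. On a cell, each uncentered entry of $Y_{I_i}$ has width at most $(\kappa_{l-1}+1)r_i$. Theorem 4 bounds the width of each entry of the product by $C\Lambda^C(\kappa_{l-1}+1)r$. Centering cannot increase this.

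The union fact now gives $\kappa_l\le C\Lambda^C(\kappa_{l-1}+1)+C\sqrt{b\Lambda}$. Since $l_0$ is constant, $\kappa_{l_0}\le C\sqrt b\,\Lambda^C$. ∎

## Appendix C: Analysis of the Lower Bounds

A *network* is a forest of agents of maximum degree three, with nonnegative cost tables on its vertices and edges. An agent's tables may depend on one *public bit*. Some agents are *readers*. A reader has a hidden sign, its action includes a guess of that sign, and it pays $1$ for a wrong guess. Costs depend on hidden data in no other way. The *weight* of a network is its number of agents plus the sum of the maxima of its tables.

Barrington (1989) showed that a fan-in-two Boolean circuit of depth $d$ has a width-five branching program of length at most $4^d$. We implement such a program as a path of agents. Each action records the program state and the bit read, and each inconsistency costs $1$.

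Every read of a hidden bit is performed by $r\ge2$ consecutive readers that carry a running product. Their signs, called *shares*, are drawn once for the instance. They are uniform subject to their product encoding the bit, and independent across reads. Any deviation from the correct computation costs at least $1$.

### C.1 A Tree That Computes an Inner Product

Write $\|\cdot\|$ for distance to the nearest integer. A *test of strength $D$* for a real number $y$ is a tree network with a root of degree at most two, whose action includes a claim $z\in\frac1{64}\mathbb Z/\mathbb Z$. The least cost given the claim must be $0$ if $\|z-y\|\le1/32$, and at least $D$ if $\|z-y\|\ge1/8$.

**Lemma 5.** *Fix $\eta>0$ and $r\ge2$. For large $m$ there is a network of weight at most $m^{1+\eta}$ that is a test of strength $m$ for $\langle s,x\rangle$, for all $s\in\mathbb R^m$ and $x\in\{-1,0,1\}^m$. Its action sets have size independent of $m$. Its public bits depend only on $s$, and its hidden bits, before sharing, only on $x$.*

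*Proof.* We reduce the dimension by a constant factor $k=k_0^p$ in each round. The hidden vectors remain integral, and their entries grow by a constant factor per round. They therefore stay bounded by $m^{O(1)}$.

**Dimension one.** Truncate $s\bmod1$ to a number $\tilde s$ of $O(\log m)$ bits, with $\|(s-\tilde s)x\|\le1/64$. Integer arithmetic is in $\mathsf{NC}^1$, so the predicate $\|z-\tilde sx\|\le1/16$ has depth $O(\log\log m)$. Implement its branching program, carrying $z$ along the path, and charge $1$ for rejection. This is a test of strength $1$ and polylogarithmic weight.

**Interpolation.** Split $s$ and $x$ into $k$ blocks indexed by $i\in\{0,\dots,k_0-1\}^p$. For $u\in\{1,\dots,3k_0\}^p$ put

$$s(u)=\sum_is_iu^i,\qquad x(u)=\sum_ix_iu^{(k_0-1)\mathbf 1-i}.$$

Then $y=\langle s,x\rangle$ is the coefficient of $u^{(k_0-1)\mathbf1}$ in $\langle s(u),x(u)\rangle$. This polynomial has degree at most $2k_0-2$ in each variable.

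In one variable, the coefficient can be interpolated from any $2k_0-1$ of the $3k_0$ points. Let $N_0$ be a common denominator for all these formulas, and let $W_0$ bound the $\ell_1$ norms of their numerators. Put $y_u=\langle s(u)/N_0^p,x(u)\rangle$ and $W=W_0^p$.

For every set $E$ of fewer than $k$ grid points, there is an integer vector $w^E$, depending only on $E$ and vanishing on it, such that

$$y=\sum_uw^E_uy_u,\qquad\sum_u|w^E_u|\le W.$$

Indeed, fewer than $k_0$ slices in the first coordinate contain $k_0^{p-1}$ or more points of $E$. Interpolate across $2k_0-1$ other slices, and use induction on $p$ within each.

**One round.** Let $J=\lceil\log_2(4W)\rceil$. Suppose we have tests of strength $D$ for the numbers $2^jy_u$, $0\le j\le J$. These are inner products of the smaller dimension. Attach each test to its own agent on a new path, whose first agent is the new root.

An action on this path is a tuple $(z,(z_u)_u)$ with $z_u\in2^{-J-6}\mathbb Z/\mathbb Z$. Charge $kD$ for violating any of the following conditions:

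1. Adjacent agents on the path choose the same tuple.
2. $\|z-\sum_uw^E_uz_u\|\le1/16$ for every $E$.
3. The claim of the test for $2^jy_u$ is $2^jz_u$ rounded to the nearest multiple of $1/64$.

If $\|z-y\|\le1/32$, choose each $z_u$ nearest to $y_u$. All conditions can then be met. Each child's claim is within $1/64$ of its target, so the least cost is zero.

Now suppose $\|z-y\|\ge1/8$ and all conditions hold. Let $E=\{u:\|z_u-y_u\|\ge1/(16W)\}$. If $|E|<k$, condition 2 would give $\|z-y\|<1/8$. So $|E|\ge k$.

Doubling a number of norm below $1/4$ doubles its norm. Hence each $u\in E$ has some $j\le J$ with $\|2^j(z_u-y_u)\|\ge1/4$, and that child costs at least $D$. The new test has strength $kD$.

**Weight.** Each round has $b=3^pk(J+1)$ children, and $J=O(p)$ for fixed $k_0$. Choose $k_0$ and then $p$ so that $b\le k^{1+\eta/2}$. Padding with zeros and using $\lceil\log_km\rceil$ rounds gives strength at least $m$. Since $k\le b$, each level has weight at most $m^{1+\eta/2}\operatorname{polylog}m$. ∎

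**Lemma 6.** *Let $P=2^\ell$ with $2\le P\le m^2$. Under the conventions of Lemma 5, there is a network of weight at most $m^{1+\eta}$ whose least cost is*

$$\frac mP\Big(\frac P2+\langle s,x\rangle\Big)$$

*whenever $s,x\in\{-1,0,1\}^m$ and $|\langle s,x\rangle|<P/2$.*

*Proof.* Put $S=P/2+\langle s,x\rangle$. A path of $\ell$ agents spells an integer $S'\in[0,P)$. Agent $j$, for $0\le j<\ell$, holds the first six binary digits of $2^jS'/P\bmod1$. Neighbors check that their windows agree, and digits beyond the end must be zero.

Each window must equal the claim of an attached test for $2^jS/P$. These tests come from Lemma 5, with one extra coordinate and slack $\eta/2$. Every inconsistency costs $m$. In addition, charge $mS'/P$, digit by digit.

The choice $S'=S$ achieves cost $mS/P<m$. If $S'\ne S$, then $2^j(S'-S)/P\equiv1/2\pmod1$ for some $j$, and that test costs at least $m$. ∎

### C.2 Proof of Theorem 3

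For the first claim, let all agents be readers of a uniform $x\in\{\pm1\}^n$. At the first stage, pay a Bernoulli reward with mean $1/2-\text{cost}/(8n)$, and pay nothing later. Flipping one sign changes the law of $T$ episodes by $O(T/n^2)$ in divergence. By Pinsker's inequality, each final guess is wrong with probability at least $1/2-O(\sqrt T/n)$. The loss is therefore at least $1/16-O(\sqrt T/n)$.

Now let $H\ge2$ and let $\eta$ be small. Constants in $O(\eta)$ depend only on $H$, and we rescale $\eta$ at the end.

**Teams.** Put $r=\lceil2/\eta\rceil$, and let $P$ be the least power of two above $n^{1/2+\eta}$. Let $m_{t+1}=\lceil m_t^{1+\eta}\rceil$, with $m_1$ maximal subject to $Hm_H\le n$. Then $m_t=n^{1-O(\eta)}$.

Team 1 consists of $m_1$ readers with uniform signs $x^1$. Team $t+1$ is the network of Lemma 6 with $m=m_t$ and hidden vector $x^t$, padded with zeros. Its shares form the vector $x^{t+1}$. Complete the teams to a tree of maximum degree three on $n$ agents, using zero tables.

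**Dynamics.** At stage $t$, only team $t$'s actions matter. If $s^t$ denotes its guesses, its cost is

$$c_t(h,a)=c_t^{\rm pub}(h,a)-\tfrac12\langle s^t,x^t\rangle,$$

where $c_t^{\rm pub}$ is known. Each agent of team $t+1$ then observes its public bit for the input $-s^t$. The state is the joint history. Define

$$\gamma_1=\frac1{8Hm_1},\qquad\gamma_{t+1}=\frac{\gamma_tP}{2m_t},\qquad Q_t=\frac{H-t+1}{2H}-\gamma_tc_t .$$

Then $\gamma_t=n^{-(t+1)/2+O(\eta)}$, and $0\le\gamma_tc_t\le1/(8H)$ for large $n$.

For $t<H$, pay the deterministic reward $Q_t(h,a)-\max_{a'}Q_{t+1}(h',a')$, where $h'$ is the next history. At stage $H$, pay $1/H$ with probability $HQ_H\in[3/8,1/2]$. All rewards lie in $[0,1/H]$. Backward induction gives $Q_t^*=Q_t$, so the MPOMDP is exactly factored.

Say that a query at stage $t$ *overflows* if $|\langle s^t,x^t\rangle|\ge P/2$. By Lemma 6, a query at stage $t<H$ that does not overflow receives

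$$\frac1{2H}-\gamma_tc_t^{\rm pub}+\frac{\gamma_tP}4,$$

which involves no hidden data. Let the *ideal simulator* always return this value at stages $t<H$. It agrees with the true simulator until one of these queries overflows.

**The last stage hides the parities.** Allow $T\le\gamma_H^{-2}n^{-3\eta}$ queries to the ideal simulator. This budget is $n^{H+1-O(\eta)}$. Fix the planner's coins and all hidden signs except the $r$ shares $z$ of one read in team $H$. The vector $p_z$ of transcript probabilities is a polynomial in $z$. Extend it to complex $z$ with $|z_i|\le n^\eta$.

Each last-stage query contributes factors $\mu+\omega$ and $1-\mu-\omega$. Here $\mu\in[3/8,1/2]$ is the success probability at $z=\mathbf1$, and $|\omega|\le H\gamma_Hrn^\eta$. By Cauchy–Schwarz,

$$|\mu+\omega|+|1-\mu-\omega|\le\Big(1+\frac{|\omega|^2}{\mu(1-\mu)}\Big)^{1/2}\le e^{3|\omega|^2}.$$

Summing over the adaptive query tree gives $\|p_z\|_1\le2$ for large $n$. By Cauchy's estimate, the coefficient of $z^\alpha$ has $\ell_1$ norm at most $2n^{-\eta|\alpha|}$.

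Averaging $p_z$ over signs with a prescribed product differs from averaging over all signs by $\pm\mathbb E_z[p_z\prod_iz_i]$. Only monomials with all exponents odd survive. The difference therefore has norm at most $2(2n^{-\eta})^r=O(n^{-2})$.

Apply this to the at most $n$ reads in turn. Replacing $x^H$ by independent uniform signs then changes the joint law of the transcript and $(x^1,\dots,x^{H-1})$ by $o(1)$ in total variation.

**The loss.** After this replacement, the transcript is independent of $x^1,\dots,x^{H-1}$. Each $x^t$ splits, by share position, into at most $r$ blocks that are each uniformly distributed. By Hoeffding's inequality, a query overflows with probability at most $2r\exp(-n^{2\eta}/(8r^2))$. So the true and ideal simulators can be coupled to agree with probability $1-o(1)$.

The returned first action therefore guesses a fraction $1/2-o(1)$ of $x^1$ wrongly, in expectation. Its loss is at least

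$$\frac{\gamma_1m_1}2-o(1)=\frac1{16H}-o(1)>\frac1{20H}.$$

Queries at arbitrary reachable histories were allowed, and an episode consists of $H$ queries. This proves the lower bound.

For approximate factorization, also replace $c_H$ by $c_H^{\rm pub}$ in the last reward whenever that query does not overflow, keeping the earlier rewards. Every $Q^*_t$ changes by at most $\gamma_HP/4=n^{-H/2+O(\eta)}$. Now no answer depends on hidden data until an overflow occurs. The same loss bound follows for any polynomial number of queries. ∎

### C.3 Proof of Theorem 5

Keep $P$ and $r$, and set all $m_t=m=\lfloor n^{1-\eta}/H\rfloor$. Give each team $t\ge2$ an independent key, with security parameter a sufficiently small power of $n$. After stage $t<H$, the environment encrypts

$$S=\big(P/2-\langle s^t,x^t\rangle\big)\bmod P$$

under the key of team $t+1$. It draws a fresh nonce and masks the bits of $S$ with pseudorandom function values at the nonce and bit positions. The nonce and ciphertext supply the public bits of team $t+1$.

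That team consists of $m$ paths, each running Barrington programs that decrypt the bits of $S$ in turn. Each path has length at most $n^\eta$. Its readers hold shares of key bits, and all these shares form $x^{t+1}$. A path that outputs $S'$ is charged $S'/P$. Any deviation costs at least $1>S/P$, so the team's least cost is $mS/P$, as in Lemma 6. Join all agents into one path, and define $\gamma_t$, $Q_t$ and the rewards as before.

Consider the ideal simulator with the same query budget. The last-stage argument applies for every fixed value of the other secrets, so we may replace $x^H$ by uniform signs. The key of team $H$ is now used only for encryption. By pseudorandomness, and because nonces repeat with negligible probability, we may replace its ciphertexts by random strings. A distinguisher can generate all other secrets itself. So this step changes neither the overflow probabilities nor the expected fraction of wrong first-stage guesses by more than $o(1)$.

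If $H>2$, the transcript is now independent of $x^{H-1}$ given team $H-1$'s key. Each block of shares is uniform given that key, so overflow at stage $H-1$ has probability $o(1)$. Discard $x^{H-1}$. That team's key is then used only for encryption, and the argument repeats.

After $H-1$ replacements of ciphertexts, the transcript is independent of $x^1$, so overflow at stage 1 also has probability $o(1)$. Thus overflow has probability $o(1)$ at every stage $t<H$, and the loss is again at least $1/(16H)-o(1)$. ∎
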